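# Trading demand against path length in low-congestion routing and column-restricted packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *width* of a column in a packing program is the number of copies of it that fit within the capacities. We let the permitted number of nonzeros in a column be any prescribed function of its width, and determine the worst-case weighted integrality gap up to absolute constants. In particular, suppose a column of width $k$ may have $M^k$ nonzeros. As $M\to\infty$, the gap is $\Theta(M\log^*M)$ for column-restricted programs in which no demand exceeds the least capacity. It is $\Theta(M\log M/\log\log M)$ if either of these two hypotheses is dropped. The upper bounds are attained by deterministic polynomial-time rounding, and cover low-congestion routing on given candidate paths.

*Keywords:* Approximation algorithms; Packing; Integer programming; Integrality gap; Routing

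## 1. Introduction

Let $T_0=1$ and $T_{\ell+1}=2^{T_\ell}$, and let $\log^*x$ be the least $\ell$ with $T_\ell\ge x$. A *packing program* is given by a non-negative matrix $A$, positive capacities $b$, non-negative weights $w$, and a partition of the columns into *requests*. The task is to maximize $w^{\mathrm T}z$ over $0/1$ vectors $z$ that satisfy $Az\le b$ and use at most one column of each request. The LP relaxation allows any $z\ge0$ with $Az\le b$ whose sum over each request is at most $1$. We write $y^*$ for its optimum; the *integrality gap* is the ratio of $y^*$ to the integral optimum. We assume that no column is zero and that $A_{i,j}\le b_i$ for all $i,j$.

Two further hypotheses will matter.

- **(CR)** *Column restriction:* all nonzero entries of column $j$ equal one number $\rho_j$, its *demand*.
- **(NB)** *No bottleneck:* $\max_{i,j}A_{i,j}\le\min_i b_i$.

With (CR) and one column per request, we obtain the $0/1$ column-restricted packing integer programs (CPIPs) of Kolliopoulos and Stein [7]. The low-congestion routing problems (LCRPs) of Baveja and Srinivasan [2] also satisfy (CR). There the rows are edges, and the columns of a request are its candidate paths. We therefore call the number $d_j$ of nonzeros in column $j$ its *length*.

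Assume (CR) and (NB), scale the largest demand to $1$, and put $B=\min_i b_i$, $d=\max_j d_j$ and $t=\max_j\rho_jd_j$. The gap is $O(d^{1/\lfloor B\rfloor})$ by [7], and [2] improves this to $O(t^{1/\lfloor B\rfloor})$. Baveja and Srinivasan interpret their bound as saying that small demands can afford long paths: a demand $\rho$ may use $t/\rho$ edges. We ask for the true rate of exchange. *If the permitted length is an arbitrary function of the relative size of the demand, what is the integrality gap?*

Later work also measures sparsity by one global parameter. For general matrices with one column per request, let $W$ be the least ratio $b_i/A_{i,j}$. Bansal, Korula, Nagarajan and Srinivasan [1] prove the tight bound $O(d^{1/\lfloor W\rfloor})$. Chekuri, Quanrud and Torres [6] prove $O((1+t/W)^{1/(W-1)})$ for $W\ge2$, where $t$ is the largest column sum once every capacity is scaled to $W$. Parekh [8] and Brubach et al. [3] sharpen the constant in bounds linear in $d$. Under (CR) and (NB), Chekuri, Mydlarz and Shepherd [5] reduce arbitrary demands to unit demands at a constant loss. Their reduction allows the capacities to change, so it does not preserve the relation between relative size and length.

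To state our answer, define the *width* of column $j$ by
$$k_j=\Big\lfloor\min_{i:\,A_{i,j}>0}b_i/A_{i,j}\Big\rfloor\ge1 .$$
A *profile* is a bounded sequence $\Gamma=(\Gamma_1,\Gamma_2,\dots)$ with terms in $\{0\}\cup[1,\infty)$, not all zero. A program *obeys* $\Gamma$ if every column of width $k$ has length at most $\Gamma_k^{\,k}$. Put $M=\sup_k\Gamma_k$. A standard example with a single width gives gap $\Omega(M)$ (Section 2.3), so unbounded sequences have infinite gap. The issue is how different widths interact.

Call the integers in $[T_\ell,T_{\ell+1})$ *block* $\ell$, and let $M_\ell$ be the largest $\Gamma_k$ in that block. Define
$$\Phi(\Gamma)=M+\sum_{\ell=0}^{\log^*M}M_\ell,\qquad 
\Psi(\Gamma)=\inf_{\lambda\ge M}\Big(\lambda+\sum_{k\in X(\lambda)}\Gamma_k\Big),$$
where $X(\lambda)=\{k\ge2:\Gamma_k^{\,k}>\lambda^{k-1}\}$. Since $X(M^2)$ is empty, $\Psi$ is finite.

We show that, for every profile, the worst gap is $\Theta(\Phi)$ under (CR) and (NB), and $\Theta(\Psi)$ if either hypothesis or both are dropped (Theorem 3.1). For the constant profile, these are
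$$\Theta(M\log^*M)\qquad\text{and}\qquad\Theta\!\left(M\,\frac{\log M}{\log\log M}\right).$$
Thus lengths may grow exponentially with the width, where [2] allows linear growth. The bounds quoted above say nothing about this profile when $M>1$, because $d$ and $t$ are then unbounded. The methods of [1,6] can be combined to give $O(M\log M)$, and we know of no earlier lower bound beyond $\Omega(M)$. For other profiles, our formula recovers the bound $O(t^{1/\lfloor B\rfloor})$ and extends it to every fixed $\ell_p$ norm of the columns (Corollary 3.1).

The iterated logarithm arises as follows. An edge of capacity $1$ can carry $k$ demands of size $1/k$, but only $k-1$ of them if a smaller demand is also present. Our proofs show that this lost slot becomes costly only when the smaller demand is exponentially small in $k$. So each block can be rounded as a whole, while well-separated blocks can be made to exclude one another.

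Our lower bounds concern the LP relaxation with the candidate paths given; they are not hardness results. The $\log^*$ construction uses unequal weights, and we leave open whether it has an unweighted counterpart.

## 2. Preliminaries

### 2.1. A common rounding scheme

We use sampling followed by alteration, as in [1,6]. Fix an optimal LP solution $z^*$. For a set $J$ of columns, put $y(J)=\sum_{j\in J}w_jz_j^*$. Choose $\gamma\ge1$, and in each row choose a linear order on the columns of $J$ that appear in it.

Independently, each request picks at most one of its columns in $J$, picking $j$ with probability $z^*_j/\gamma$. Fix $j\in J$ and a row $i$ with $A_{i,j}>0$. For each request $u$ other than that of $j$, let $C_u=A_{i,j'}$ if $u$ picks a column $j'$ that precedes $j$ in row $i$, and let $C_u=0$ otherwise. The $C_u$ are independent, and
$$\mathrm E\Big[\sum_uC_u\Big]\le b_i/\gamma. \tag{1}$$
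We say that $j$ is *blocked* in row $i$ if $A_{i,j}+\sum_uC_u>b_i$. We keep the picked columns that are blocked nowhere. The result is feasible, because the last kept column of each row is not blocked there.

Let $\sigma_r$ be the elementary symmetric polynomial of degree $r$, with $\sigma_0=1$. An *estimator* for $(i,j)$ is a positive multiple $U_{i,j}$ of some $\sigma_r((C_u)_u)$ that is at least $1$ whenever $j$ is blocked in row $i$.

**Lemma 2.1.** *Suppose there are estimators with $\sum_i\mathrm E[U_{i,j}]\le1/2$ for every $j\in J$. Then a feasible integral solution of value at least $y(J)/(2\gamma)$ can be found in deterministic polynomial time.*

**Proof.** Let $Z_j$ indicate that $j$ is picked. The kept columns always have value at least
$$F=\sum_{j\in J}w_jZ_j\Big(1-\sum_iU_{i,j}\Big).$$
As $Z_j$ is independent of $U_{i,j}$, we have $\mathrm E[F]\ge y(J)/(2\gamma)$. Following [9], fix the choices of the requests one at a time without decreasing the conditional expectation of $F$. This expectation is computed by replacing each $Z_j$ and $C_u$ by its conditional mean, and evaluating $\sigma_r$ by the usual recurrence. (If $r$ exceeds the number of variables, then $\sigma_r=0$.) □

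We will partition the columns into classes, apply the lemma to each class with its own parameter $\gamma_1,\gamma_2,\dots$, and return the best solution. Its value is at least
$$y^*\Big/\Big(2\sum_a\gamma_a\Big). \tag{2}$$

### 2.2. A tail bound

Symmetric polynomials were used for tail bounds by Schmidt, Siegel and Srinivasan [10]. We need a version that records the cost of passing an integer threshold by a small amount.

**Lemma 2.2.** *Let $Y=(Y_u)$ be independent random variables in $[0,1]$ with sum $S$. Let $n\ge1$ be an integer, let $0<\delta\le1$, and suppose $\mathrm E[S]\le(n+1)/\gamma$.*

(a) *The polynomial $\sigma_{n-1}(Y)$ has mean at most $\gamma(4/\gamma)^n$. It is at least $1$ whenever $S>n-1$.*

(b) *The polynomial $n\sigma_n(Y)/\delta$ has mean at most $\delta^{-1}(4/\gamma)^n$. It is at least $1$ whenever $S\ge n-1+\delta$, and also whenever $S>n-1$ and every nonzero $Y_u$ is at least $\delta$.*

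**Proof.** The quantity $r!\,\sigma_r$ is the sum of the products over ordered $r$-tuples of distinct indices. After any $q$ variables are removed, the others sum to at least $S-q$. So if $S>n-1$, then
$$(n-1)!\,\sigma_{n-1}\ge\prod_{q=0}^{n-2}(S-q)\ge(n-1)!.$$
In both cases of (b), the variables outside any $n-1$ indices sum to at least $\delta$. Hence $n\sigma_n\ge\delta\sigma_{n-1}\ge\delta$.

Independence gives $\mathrm E[\sigma_r]\le\mathrm E[S]^r/r!$. Both bounds on the means now follow from $(n+1)^n/(n-1)!\le n\mathrm e^n\le4^n$. □

### 2.3. Cliques

In all our lower bounds, each column is a request by itself. For integers $k\ge1$ and $h\ge2$, a *$(k,h)$-clique* consists of $kh$ columns of a common demand $\rho$, with one row of capacity $k\rho$ for every $(k+1)$-subset of them. This is the usual complete-hypergraph example; see [1]. Its columns have width $k$ and length
$$\binom{kh-1}{k}\le(\mathrm eh)^k.$$
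An integral solution contains at most $k$ columns, while $z\equiv1/2$ is fractionally feasible. With unit weights, the gap is therefore at least $h/2$.

If $M\ge24$, choose $k$ with $\Gamma_k\ge M/2$, and take $h=\lfloor\Gamma_k/3\rfloor$ and $\rho=1/k$. If $M<24$, use the fact that every gap is at least $1$. In either case:

**(Q)** Every profile is obeyed by a CPIP with unit capacities and gap at least $M/24$.

## 3. Results

We first prove the upper bounds, then give two constructions, and finally choose their parameters.

**Lemma 3.1.** *Suppose a packing program obeys $\Gamma$.*

(i) *If it satisfies (CR) and (NB), its gap is at most $64\,\Phi(\Gamma)$.*

(ii) *In any case, its gap is at most $96\,\Psi(\Gamma)$.*

*Integral solutions attaining these ratios up to an absolute constant can be found in deterministic polynomial time.*

**Proof.** (i) Scale so that $\rho_j\le1\le b_i$ for all $i,j$. Then
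$$\rho_j>1/(k_j+1). \tag{3}$$
Let $L=\log^*M$. Form one class for the columns with widths in each block $\ell\le L$, and one class for all remaining columns. Order every row by nondecreasing demand, as in [6].

Fix a column $j$ of width $k$ and a row $i$ containing it. Put $Y_u=C_u/\rho_j\in[0,1]$ and $n=\lfloor b_i/\rho_j\rfloor\ge k$. By (1), $\mathrm E[S]\le(n+1)/\gamma$. If $j$ is blocked in row $i$, then $S>n-1$.

For the class of block $\ell$, take $\gamma=16M_\ell$. By (3), every demand in this class exceeds $1/T_{\ell+1}=2^{-T_\ell}\ge2^{-k}$. The same is true of every nonzero $Y_u$. So Lemma 2.2(b) with $\delta=2^{-k}$ gives estimators with
$$\sum_i\mathrm E[U_{i,j}]\le M_\ell^k\,2^k(4/\gamma)^k=2^{-k}\le\tfrac12 .$$

In the remaining class, $k\ge T_{L+1}\ge2^M\ge2$. Take $\gamma=32M$. Lemma 2.2(a) gives estimators with
$$\sum_i\mathrm E[U_{i,j}]\le M^k\gamma(4/\gamma)^k=32M\,8^{-k}\le32(\log_2k)\,8^{-k}\le\tfrac12 .$$
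Lemma 2.1 and (2) now prove (i).

(ii) Scale every capacity to $1$, and fix $\lambda\ge M$ with $X(\lambda)$ finite. Each width in $X(\lambda)\cup\{1\}$ forms its own class, and the remaining columns form one more class. For a column $j$ of width $k$, we use $Y_u=kC_u$ and $n=k$. Put $a=kA_{i,j}\le1$. Then $j$ is blocked in row $i$ exactly when $S>k-a$.

In the class of a single width $k$, order each row by nonincreasing entry, as in [1], and take $\gamma=16\Gamma_k$. Here $Y_u\le1$. If $a\le1/2$, blocking implies $S\ge k-1/2$. If $a>1/2$, blocking implies $S>k-1$, and every nonzero $Y_u$ exceeds $1/2$. Lemma 2.2(b) with $\delta=1/2$ gives
$$\sum_i\mathrm E[U_{i,j}]\le2\,\Gamma_k^{\,k}(4/\gamma)^k=2\cdot4^{-k}\le\tfrac12 .$$

In the remaining class, order each row by nonincreasing width, so that again $Y_u\le1$. Take $\gamma=32\lambda$. Now $k\ge2$ and $d_j\le\lambda^{k-1}$, so Lemma 2.2(a) gives
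$$\sum_i\mathrm E[U_{i,j}]\le\lambda^{k-1}\gamma(4/\gamma)^k=4\cdot8^{1-k}\le\tfrac12 .$$
Since $\Gamma_1\le\lambda$, (2) bounds the gap by $96(\lambda+\sum_{k\in X(\lambda)}\Gamma_k)$.

For the algorithms, note that $\Phi$ and $\Psi$ are monotone in $\Gamma$, so we may use the least profile that the input obeys. We round each $\gamma$ up to an integer, and in (ii) we try the powers of two in $[M,2M^2]$ as values of $\lambda$. These steps lose only constant factors. □

The next lemma is the main construction. It makes demands of different scales exclude one another, although all capacities are equal and the large demands must have short paths.

**Lemma 3.2.** *Let $\kappa_1,\dots,\kappa_s$ and $h_1,\dots,h_s$ be integers, all at least $2$, such that*

- **(H1)** $\kappa_{r+1}\ge9\kappa_r$ *for all $r<s$;*
- **(H2)** $2\kappa_r^2h_r\le h_{r'}^3$ *for all $r,r'$;*
- **(H3)** $\sum_{r'>r}\lceil h_{r'}/\kappa_{r'}\rceil\le h_r/\kappa_r^{\kappa_r}$ *for all $r$.*

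*Then there is a CPIP with unit capacities and gap at least $\frac1{12}\sum_rh_r$ in which each column has, for some $r$, width $\kappa_r$ and length at most $(9h_r)^{\kappa_r}$.*

**Proof.** *Construction.* We build a rooted tree whose root is at level $s$ and whose leaves are at level $1$. A node $v$ at level $r$ owns a set $V_v$ of $N_r=\kappa_r^2h_r$ columns of demand $1/\kappa_r$. These are arranged in $\kappa_r$ disjoint $(\kappa_r,h_r)$-cliques.

For $r\ge2$, fix a prime $q_r\in[N_r,2N_r]$ and identify $V_v$ with a subset of the integers modulo $q_r$. Give $v$ one child for each affine bijection $a\mapsto\alpha a+\beta$ modulo $q_r$ (the hash family of [4]). The *probe* of this child is
$$\{a\in V_v:\ \alpha a+\beta\in\{1,\dots,h_r\}\}.$$
Thus a node's probe consists of columns of its parent. Split each such probe into at most $\lceil h_r/\kappa_r\rceil$ groups of at most $\kappa_r$ columns.

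Besides the clique rows, we add *link rows* of capacity $1$. Take any node $v$, at level $r$ say, any $\kappa_r$-subset $I$ of $V_v$, and any group $H$ in the probe of $v$ or of an ancestor of $v$. Add a row with support $I\cup H$. We call $I$ its lower part and $H$ its upper part.

If level $r$ has $\nu_r$ nodes, give each of its columns weight $1/(\nu_r\kappa_r^2)$.

*Lengths.* Fix a column at level $r$, and write $k=\kappa_r$, $h=h_r$ and $N=N_r$. Its width is $k$, and it lies in at most $(\mathrm eh)^k$ clique rows. By (H3), the number of link rows that contain it in their lower part is at most
$$\binom{N-1}{k-1}\frac h{k^k}\le\binom Nk\frac1{k^k}\le(\mathrm eh)^k .$$
Here we used $\binom{N-1}{k-1}=\binom Nk/(kh)$ and $\binom Nk\le(\mathrm ekh)^k$.

The column can lie in an upper part only if $r\ge2$. Such a row is determined by a descendant of the column's node, together with a set $I$ at that descendant. Put $K=h^3$. By (H2), every node has at most $K$ columns and at most $K^2$ children. So there are at most $K^{2r}$ descendants, each with at most $K^{\kappa_{r-1}}$ choices of $I$. By (H1), $r\le\kappa_{r-1}\le k/9$. Hence there are at most $K^{3\kappa_{r-1}}\le h^k$ such rows.

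The total length is at most $3(\mathrm eh)^k\le(9h)^k$.

*The fractional value.* The demands in any row sum to at most $2$. So $z\equiv1/2$ is feasible, and its value is $\frac12\sum_rh_r$.

*The integral value.* Let $\mathcal S$ be a feasible set of columns. For $v$ at level $r$, put $f(v)=|\mathcal S\cap V_v|/\kappa_r^2$. The clique rows give $f(v)\le1$. Walk from the root to a leaf, choosing a uniformly random child at each step, and let $v_r$ be the node visited at level $r$. Each $v_r$ is uniform on its level, so the weight of $\mathcal S$ equals $\mathrm E[\sum_rf(v_r)]$.

Call a node *dead* if its probe, or the probe of an ancestor, meets $\mathcal S$. Call it *live* otherwise. The lower part of a link row uses the whole capacity. Therefore a dead node at level $r$ has fewer than $\kappa_r$ columns in $\mathcal S$. Dead nodes thus contribute at most $\sum_r1/\kappa_r\le1$ to $\sum_rf(v_r)$.

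Now let $v$ be a live node at level $r\ge2$. Put $g=|\mathcal S\cap V_v|$ and $\theta=h_r/q_r$, so that $f(v)/2\le g\theta\le1$. The probe of a random child contains a given column of $V_v$ with probability $\theta$. It contains two given columns with probability
$$\frac{h_r(h_r-1)}{q_r(q_r-1)}\le\theta^2.$$
By the Bonferroni inequality, the child is dead with probability at least
$$g\theta-\binom g2\theta^2\ge\frac{g\theta}2\ge\frac{f(v)}4 .$$
The walk passes from a live node to a dead one at most once. Consequently
$$\sum_{r\ge2}\mathrm E\big[f(v_r)\,\mathbf 1\{v_r\text{ is live}\}\big]\le4 .$$
The leaf contributes at most $1$ more. So $\mathcal S$ has weight at most $6$, and the lemma follows. □

Without (NB), a width no longer bounds the demand from below as in (3). Even consecutive widths can then be made to conflict.

**Lemma 3.3.** *Let $\lambda\ge\max\{2M,10^4\}$, and suppose that $\Sigma=\sum_{k\in X(\lambda)}\Gamma_k$ is at least $\lambda$. Then some CPIP obeying $\Gamma$ has gap at least $\lambda/400$.*

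**Proof.** All indices below range over $X=X(\lambda)$. Every $k\in X$ satisfies $2^{k-1}<M$, so $X$ is finite. Also $\Gamma_k>\sqrt\lambda\ge100$. Put
$$h_k=\lfloor\Gamma_k/50\rfloor,\qquad R_k=\lceil\lambda/\Gamma_k\rceil .$$
Then $h_k\ge2$, $h_k\ge\Gamma_k/100$ and $R_kh_k\le\lambda/25$.

Let $V_k$ consist of $R_k$ disjoint $(k,h_k)$-cliques. Give its columns weight $1/(kR_k)$ and a demand $\rho^{(k)}$, where the demands decrease so quickly that
$$\sum_{k'>k}|V_{k'}|\,\rho^{(k')}\le\rho^{(k)} .$$
For each $k$ and each $k$-subset $I$ of $V_k$, add a row of capacity $k\rho^{(k)}$ with support $I\cup\bigcup_{k'>k}V_{k'}$.

A column of $V_k$ has width exactly $k$, since the rows added for smaller indices have room for at least $|V_k|\ge k$ copies of it. It lies in at most $(\mathrm eh_k)^k\le\Gamma_k^{\,k}/3$ clique rows. The number of rows added for index $k$ that contain it is
$$\binom{kR_kh_k-1}{k-1}\le\mathrm e^k(R_kh_k)^{k-1}\le\lambda^{k-1}/3 .$$
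The number of rows added for smaller indices is at most
$$\sum_{k'<k}(\mathrm e\lambda/25)^{k'}\le\lambda^{k-1}/3 .$$
Since $\lambda^{k-1}<\Gamma_k^{\,k}$, the program obeys $\Gamma$.

The vector $z\equiv1/2$ is feasible and has value $\frac12\sum_kh_k\ge\Sigma/200$. Given a nonempty integral solution, consider the largest index whose columns it uses. These columns have total weight at most $1$. For every smaller index $k$, the solution has fewer than $k$ columns of $V_k$, of total weight at most $1/R_k\le\Gamma_k/\lambda$. Its value is therefore at most $1+\Sigma/\lambda\le2\Sigma/\lambda$. □

**Theorem 3.1.** *The following hold for every profile $\Gamma$, with absolute implied constants.*

(i) *The supremum of the integrality gap over programs that obey $\Gamma$ and satisfy (CR) and (NB) is $\Theta(\Phi(\Gamma))$. The lower bound holds already for CPIPs with unit capacities.*

(ii) *The supremum over all programs that obey $\Gamma$ is $\Theta(\Psi(\Gamma))$. The lower bound holds already for programs satisfying (CR), and also for programs satisfying (NB).*

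*Both upper bounds are attained by deterministic polynomial-time rounding.*

**Proof.** The upper bounds are Lemma 3.1.

(i) By (Q), we may assume that $M$ exceeds a large absolute constant and that $\Phi\ge12M$. Let $L=\log^*M$ and
$$\Lambda_0=\{\ell:\ 1\le\ell\le L-3,\ M_\ell\ge\sqrt M\}.$$
Since $(L+1)\sqrt M\le M$, we have $\sum_{\ell\in\Lambda_0}M_\ell\ge\Phi-6M\ge\Phi/2$. Let $\Lambda_1$ be a residue class of $\Lambda_0$ modulo $4$ that carries at least a quarter of this sum. Let $\Lambda$ consist of those $\ell\in\Lambda_1$ for which
$$M_{\ell'}\le2^{\ell'-\ell}M_\ell\quad\text{for all }\ell'>\ell\text{ in }\Lambda_1. \tag{4}$$
For $\ell\in\Lambda_1$, let $\ell^*$ maximize $2^{-\ell'}M_{\ell'}$ over $\ell'\ge\ell$ in $\Lambda_1$. Then $\ell^*\in\Lambda$ and $M_\ell\le2^{\ell-\ell^*}M_{\ell^*}$. Summing over $\ell$ shows that $\Lambda$ carries at least half the sum of $\Lambda_1$. Thus
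$$\sum_{\ell\in\Lambda}M_\ell\ge\Phi/16 .$$

For $\ell\in\Lambda$, choose $\kappa_\ell$ in block $\ell$ with $\Gamma_{\kappa_\ell}=M_\ell$, and put $h_\ell=\lfloor M_\ell/9\rfloor\ge M_\ell/18$. We check that these numbers, in increasing order of $\ell$, satisfy the hypotheses of Lemma 3.2.

We have $\kappa_\ell\ge T_1=2$, and (H1) holds because $T_{\ell+4}\ge9T_{\ell+1}$. Next,
$$\kappa_\ell<T_{L-2}<\log_2M,\qquad\sqrt M/18\le h_\ell\le M.$$
For large $M$, these bounds give (H2), and also $h_\ell\ge\kappa_\ell$.

For (H3), we use $T_{a+1}\ge T_a^2$ for $a\ge2$, and $T_{a-1}\ge4^a$ for $a\ge5$. The first of these gives
$$\kappa_\ell^{\kappa_\ell}\le2^{T_{\ell+1}^2}\le T_{\ell+3}.$$
If $\ell'>\ell$ are in $\Lambda$, then $\ell'\ge\ell+4\ge5$, and so $T_{\ell'}\ge T_{\ell'-1}^2\ge4^{\ell'}T_{\ell+3}$. Also $h_{\ell'}\le2^{\ell'-\ell+1}h_\ell$ by (4). Therefore
$$\sum_{\ell'>\ell}\Big\lceil\frac{h_{\ell'}}{\kappa_{\ell'}}\Big\rceil
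\le\sum_{\ell'>\ell}\frac{2h_{\ell'}}{T_{\ell'}}
\le\frac{h_\ell}{T_{\ell+3}}\sum_{\ell'\ge5}2^{2-\ell'}
\le\frac{h_\ell}{\kappa_\ell^{\kappa_\ell}} .$$
Since $9h_\ell\le\Gamma_{\kappa_\ell}$, the program of Lemma 3.2 obeys $\Gamma$. Its gap is at least $\frac1{12}\sum_{\ell\in\Lambda}h_\ell=\Omega(\Phi)$.

(ii) Put $\lambda=\Psi/2$. If $\lambda<\max\{2M,10^4\}$, then (Q) suffices. Otherwise, the definition of $\Psi$ gives $\sum_{k\in X(\lambda)}\Gamma_k\ge\Psi-\lambda=\lambda$. Lemma 3.3 then yields a CPIP with gap at least $\Psi/800$. Dividing each row by its capacity produces a program that satisfies (NB) and has the same widths, lengths and gap. □

**Corollary 3.1.**

(i) *For the constant profile $\Gamma_k=M$, as $M\to\infty$, the worst gap is $\Theta(M\log^*M)$ under (CR) and (NB). It is $\Theta(M\log M/\log\log M)$ if either hypothesis is dropped.*

(ii) *Assume (CR) and $\max_j\rho_j=1\le B=\min_ib_i$. For $p\ge1$, let $t_p=\max_j\sum_iA_{i,j}^p$. Then the gap is $O_p(t_p^{1/\lfloor B\rfloor})$.*

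**Proof.** (i) Here $\Phi=M(\log^*M+2)$. For $\lambda=xM$ with $x>1$, the set $X(\lambda)$ has $\log M/\log x+O(1)$ elements. Taking $x=\sqrt{\log M}$ gives the upper bound on $\Psi$. For the lower bound, either $x\ge\log M$, or $\log M/\log x\ge\log M/\log\log M$.

(ii) By (3), $d_j\le t_p(k_j+1)^p\le t_p2^{pk_j}$, and $k_j\ge\lfloor B\rfloor$. So the program obeys the profile with $\Gamma_k=2^pt_p^{1/k}$ for $k\ge\lfloor B\rfloor$, and $\Gamma_k=0$ otherwise. Put $\tau=t_p^{1/\lfloor B\rfloor}\ge1$, so that $M=2^p\tau$. At most two blocks meet the interval $[\lfloor B\rfloor,2\lfloor B\rfloor)$, and all others have $M_\ell\le2^p\sqrt\tau$. Hence
$$\Phi\le3M+2^p\sqrt\tau\,(1+\log^*M)=O_p(\tau).\qquad\square$$

The upper bounds extend to CPIPs with general integer bounds on the variables, at an additive cost of $1$ in the ratio. One returns the better of $\lfloor z^*\rfloor$ and a rounding of $z^*-\lfloor z^*\rfloor$. The lower bounds survive if each row of the LP is replaced by the convex hull of its $0/1$ solutions. Indeed, in all our constructions the support of each row is the disjoint union of two sets that each fit in that row, so $z\equiv1/2$ remains feasible.
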